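# Weighted b-Matching in Õ(log^{2/5} n) MapReduce Rounds, with Sublinear Memory and Unbounded Local Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assigning content to consumers under capacity constraints is a weighted $b$-matching problem. We study the number of MapReduce rounds it requires when a machine holds only $n^\delta$ words, for an arbitrarily small constant $\delta>0$.

We propose a randomized algorithm, SplitMR. For every constant $\epsilon>0$ it computes a $(1-\epsilon)$-approximate maximum-weight $b$-matching of a general graph in $O((\log n)^{2/5}(\log\log n)^2)$ rounds, without violating any capacity. In this memory regime, the best published bound for general graphs was $\tilde O(\sqrt{\log n})$ even for unit weights and unit capacities. The algorithm uses $O((n+m)n^\delta)$ words of total memory. It also uses exhaustive search inside machines, so its local running time is not polynomial.

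## 1. INTRODUCTION

A social-media site that delivers items to its users wants the items to be relevant. It must also limit how many items each user receives and how often each item is shown. De Francisci Morales, Gionis and Sozio [1] modeled this task as a maximum-weight $b$-matching and studied it in MapReduce. Their main theorem gives a $\frac1{6+\epsilon}$-approximation that may exceed capacities by a factor $1+\epsilon$. It takes $O(\epsilon^{-2}\log^3 n\,\log\frac{w_{max}}{w_{min}})$ rounds.

Much faster algorithms are now known when one machine can store all the nodes [2]. For smaller machines, even unweighted matching has stayed at $\tilde O(\sqrt{\log n})$ rounds since 2018 [3, 4]. In this paper we lower the exponent from $1/2$ to $2/5$, and we do so for weighted $b$-matching. We work in the usual model that counts rounds and memory but not local running time.

The core of SplitMR finds a small set of *candidate edges* that contains a large matching. It keeps the graph as a collection of overlapping *pieces*, and each node divides its capacity among its pieces. A piece can be advanced in two ways: the shares of a vertex cover are doubled, or its edges are moved to much smaller pieces that overlap little. We show by a spectral argument that a short menu of such moves suffices, whatever the current shares are. A piece can therefore choose its move from a small sample of its nodes, and many consecutive moves can be simulated at once.

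Our contributions are the following. Both assume constant $\delta$, unbounded local time and total memory $O((n+m)n^\delta)$.

- We compute a constant-factor approximate maximum matching in $O((\log n)^{2/5}(\log\log n)^2)$ rounds with $O(n^\delta)$ words per machine.
- For constant $\epsilon$, we obtain within the same bounds a $(1-\epsilon)$-approximate maximum-weight $b$-matching. It is feasible, and the number of rounds does not depend on the weights or the capacities.

## 2. RELATED WORK

With $\tilde O(n)$ words per machine, Ghaffari, Grunau and Mitrović [2] approximate weighted $b$-matching within $1-\epsilon$ in $O(\log\log n)$ rounds. With $n^\delta$ words, the closest results are those of Ghaffari and Uitto [3] and Onak [4], who need $\tilde O(\sqrt{\log n})$ rounds for unweighted matching.

Łącki et al. [5] reach a comparable bound for bipartite graphs with capacities on one side. They ask whether general $b$-matching has a constant-factor approximation in $o(\log n)$ rounds. Our theorem answers this in their model of arbitrary local computation, with the total memory stated above. Dudeja and Grilnberger [6] extend [5] to estimating the optimum with weights.

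The $\sqrt{\log n}$ bound has been broken for orientations and densest subgraphs [7, 8], and [8] lists comparable progress for matching as open. Azarmehr et al. [9] prove lower bounds for non-adaptive local algorithms, which obstruct one natural route to such progress.

We draw on several known ideas.

- Many large eigenvalues force a small dense set. This is due to Arora, Barak and Steurer [10], and to Steurer [11] for small thresholds. Lemma 6 is a version of this fact.
- Conditioning reduces global correlation, and the spectrum relates global to local correlation. We take this from Barak, Raghavendra and Steurer [12].
- We use the Lovász–Simonovits analysis of random walks [13], column sampling [14], containers for independent sets [15], edge filtering [16] and graph exponentiation [17].
- Davies-Peck [18] combines overlapping clusters with matching algorithms in the LOCAL model.
- Our reductions adapt random contraction [19], weight grouping [20], auctions [21], and short augmentations in random bipartitions [22, 2].

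## 3. PRELIMINARIES

### 3.1 The MapReduce model

We use the massively parallel computation model. Each machine has $O(n^\delta)$ words. In a round it performs any computation that fits in its memory, and then sends and receives $O(n^\delta)$ words. Sorting and prefix sums take $O(1)$ rounds [23]. Hence so do aggregation, sampling, and the lookup of records by key.

We use one matching algorithm as a black box.

**Fact 1 ([3, Theorem 1.1])** *For constant $\alpha\in(0,1)$, a maximal matching of a graph with $n$ nodes, $m$ edges and maximum degree $\Delta$ can be computed with probability $1-n^{-10}$ in $O(\sqrt{\log\Delta}\,\log\log\Delta+\sqrt{\log\log n})$ rounds, with memory $n^\alpha$ per machine and $\tilde O(m+n^{1+\alpha})$ in total.*

### 3.2 Problem definition

**Problem 1** *The input is a simple graph $G$ with $n$ nodes and $m$ edges, positive weights $w(e)$ and integer capacities $b(v)$, each fitting in a word. Find a set of edges of maximum weight with at most $b(v)$ edges at every node $v$.*

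We write OPT for the optimum and $\mu(G)$ for the size of a maximum matching.

### 3.3 Parameters

Logarithms are binary, $L=\log n$, and $n$ is large in terms of $\delta$ and $\epsilon$. *With high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$. Let $C_0$ be a large absolute constant. Let $r,s,a$ be the largest powers of two with

$$r\le \delta L/C_0,\qquad s\le r^{2/5},\qquad a\le r^{3/5}/\log r .$$

Put $R=2^r$, $t=a/s$ and $d=r/t$. Let $\kappa$ be the least power of two that is at least $80L/(rt)$. Then $\kappa=\Theta(1/t)=o(1)$, and

$$\log L\ll s\ll a\ll d\ll r,\qquad sa\log r\le r,\qquad a^3/s^2\le r. \tag{1}$$

Constants hidden in exponents are absolute, except in the expression $2^{O(L/t)}=n^{o(1)}$. So for large $C_0$, a quantity $R^{O(1)}$ is far below the memory of a machine.

**Lemma 1** *Consider records of $R^{O(1)}$ words arranged in layers $0,\dots,k$, with $k=O(L)$. Each record in layer $i$ points to at most $D_i$ records in layer $i-1$, and $\prod_iD_i=R^{O(1)}$. Then every record can collect all records reachable from it in $O(\log L)$ rounds, using $R^{O(1)}$ words per record.*

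PROOF. A record that knows its tree of pointers to depth $j$ looks up the trees of its leaves, and so learns it to depth $2j$. Every tree has at most $(k+1)\prod_iD_i$ nodes. □

## 4. ALGORITHMS

Until Section 4.4, $G$ is an unweighted graph with $n'\le n$ nodes and unit capacities.

### 4.1 Splitting a piece

A *piece* $P$ is a simple graph with $N_P$ nodes, called *tokens*, and $m_P\ge1$ edges.

**Definition 1 (Splits)** *A split of $P$ consists of a set $U$ of tokens and a list of labels from $\{0,\dots,n\}$ for each token of $U$. Each label $\ell$ has an order $o(\ell)\in\{a/2,a,2a,\dots,r/4\}$. Every list contains label $0$ and satisfies*

$$\sum_{\ell\text{ in the list}}2^{-\kappa\,o(\ell)}\le2^{-s}. \tag{2}$$

*An edge inside $U$ is assigned to the largest label common to the lists of its ends. The split is valid if each label $\ell$ receives at most $3\cdot2^{-o(\ell)}m_P$ edges.*

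The following lemma is our main tool. We prove it in Appendix A.

**Lemma 2** *Let $N_P\le n^2$. In $O(\log L)$ rounds, with $R^{O(1)}$ words per token and edge, we can compute a set $E_P$ of at most $2^{O(L/t)}N_P$ edges, a summary of $P$, and a view of each token. The summary and the views have $R^{O(1)}$ words each. W.h.p. the following hold.*

*(i) The summary determines a family of valid splits, indexed by strings of $2^{O(a\log r)}$ bits. From the summary, an index and the view of a token, one can compute in space $R^{O(1)}$ whether the token is in $U$, its list, and the orders of its labels.*

*(ii) For every set $A$ of tokens that spans no edge of $E_P$, some split in the family has $|A\setminus U|\le2^{-2s}N_P$.*

### 4.2 Computing the set of candidate edges

We maintain a collection of pieces with disjoint sets of tokens. Each token is a copy of a node of $G$. Each edge of a piece is an *image* of an edge of $G$, joining copies of its ends. All tokens of $P$ have the same *share* $\omega_P$, and the shares of the copies of a node sum to at most 1.

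Initially the only piece is $G$, with share 1, and the candidate set $H$ is empty. We run $T=\lceil16\kappa L/s\rceil=O(L/a)$ phases. Each has three stages.

**Sampling.** Apply Lemma 2 to every piece $P$. Add to $H$ the edges of $G$ that have an image in $E_P$.

**Doubling.** Give each token of $P$ a *working share* $\omega_P$. Repeat the following step $s$ times.

1. Each piece estimates, for every split in its family, the working share outside $U$, to within $\pm2^{-s}\omega_PN_P$. It chooses a split with the smallest estimate.
2. The tokens outside $U$ double their working shares.
3. Each node of $G$ estimates the total working share of its copies to within $\pm\frac14$. If the estimate exceeds $\frac34$, it halves all their working shares.

The total of each node is at most 1 after every step.

**Splitting.** Replace $P$ by the following pieces, omitting those without edges.

- One *clone piece*. A token with final working share $\omega$ is replaced by $2^s\omega/\omega_P$ clones, an integer between 1 and $2^{2s}$. Each edge is replaced by all pairs of clones of its ends. The share is $2^{-s}\omega_P/(2s)$.
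- One *label piece* for each of the $s$ chosen splits and each label $\ell$. It has new copies of the tokens that list $\ell$, and the edges assigned to $\ell$. The share is $2^{s-\kappa o(\ell)}\omega_P/(2s)$.

By (2), the new shares of a node sum to at most $(1+s)/(2s)\le1$.

**Lemma 3** *W.h.p. every node has $2^{O(L/t)}$ copies and every edge has $2^{O(L/t)}$ images at all times, and at the end*

$$|H|\le2^{O(L/t)}n',\qquad \mu(H)\ge\mu(G)/32-n'/s .$$

PROOF. Define the *value* of a piece as $\omega_P^2m_P^{-2\kappa}$. By validity, the value of a label piece is at least that of its parent times

$$\frac{2^{2s-2\kappa o(\ell)}}{4s^2}\,\bigl(3\cdot2^{-o(\ell)}\bigr)^{-2\kappa}\ge2^s .$$

A clone piece has at most $2^{4s}m_P$ edges. Its value is therefore at least that of its parent times $2^{-2s-8s\kappa}/(4s^2)\ge2^{-3s}$.

The initial value is at least $2^{-4\kappa L}$. Hence $\omega_P^2\ge2^{-4\kappa L-3sT}=2^{-O(L/t)}$ always holds. This bounds the numbers of copies and images, and so the size of $H$. It also shows that $N_P\le n^2$.

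Let $X$ be a minimum vertex cover of the final set $H$, and fix a phase. In each piece, the tokens that are not copies of nodes of $X$ span no edge of $E_P$. Working shares are at most $2^s\omega_P$. By Lemma 2(ii), the working share outside the chosen $U$ exceeds that of the copies of $X$ by at most $3\cdot2^{-s}\omega_PN_P$. So one step adds at most $|X|+3\cdot2^{-s}n'$ to the total working share of all pieces.

Each halving removes at least $\frac14$, and the total is initially at most $n'$. If node $v$ halves $h_v$ times in the phase, then

$$\sum_vh_v\le4s|X|+5n'. \tag{3}$$

For an edge $e=uv$ of $G$, let $\Psi(e)$ be the sum, over its images, of the value of the piece containing the image. Distinct images are distinct pairs of copies of $u$ and $v$, so $\Psi(e)\le1$.

Consider one image. If it lies inside $U$ in some step, it passes to a label piece, and its contribution grows by a factor of at least $2^s$. Otherwise one of its ends doubles in every step. Its clones then contribute at least $2^{s-h_u-h_v-8s\kappa}/(4s^2)$ times its old contribution. Thus the phase raises $\log\Psi(e)$ by at least $s/2-h_u-h_v$.

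Sum over the edges of a maximum matching of $G$ and over the phases. With $\mu=\mu(G)$, (3) gives

$$T\bigl(s\mu/2-4s|X|-5n'\bigr)\le4\kappa L\mu\le Ts\mu/4 .$$

Therefore $\mu(H)\ge|X|/2\ge\mu/32-n'/s$. □

### 4.3 Adaptation in MapReduce

The sampling stage takes $O(\log L)$ rounds, and the splitting stage takes $O(1)$. It remains to compress the $s$ steps of the doubling stage.

Before that stage, each piece draws $2^{O(a\log r)}$ uniform tokens for each step. Working shares lie in $[0,2^s\omega_P]$ and are independent of the sample of the current step. By Hoeffding's inequality and Lemma 2(i), w.h.p. the sample gives the required estimates for all splits in the family. Similarly, each node draws $2^{O(s)}$ of its copies for each step, with probabilities proportional to their shares at the start of the phase.

The stage is now a fixed computation with $O(s)$ layers. Each record depends on $2^{O(a\log r)}$ records of the previous layer. By (1), the product of these numbers is $R^{O(1)}$. Lemma 1 lets each token collect all the views and summaries on which its outcome depends, and it then simulates the stage locally.

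All phases together take $O((L/a)\log L)=O(L^{2/5}\log^2L)$ rounds.

### 4.4 The matching algorithm

**Lemma 4** *In a graph with at most $n$ nodes, a matching of size at least $\mu/200$ can be computed w.h.p. in $O(L^{2/5}\log^2L)$ rounds, with $O(n^\delta)$ words per machine and $O(n^\delta)$ words of total memory per node and edge.*

PROOF. For a graph with $n'$ nodes, compute $H$ and delete the at most $n'/s$ nodes of degree above $2s|H|/n'$. The maximum degree is now $2^{O(L/t)}$, where $L/t=O(L^{4/5}\log L)$. Fact 1 finds a maximal matching within the stated number of rounds. If $n'\le n^{\delta/2}$, we use a single machine instead. By Lemma 3 the matching has size at least $\mu/64-n'/s$. This suffices when $n'\le32\mu$.

Otherwise, map the nodes independently and uniformly to $k$ buckets, where $k$ is the power of two in $[16\mu,32\mu)$. Contract the buckets and drop loops and duplicate edges. An edge of a fixed maximum matching has an end that shares its bucket with another matched node with probability at most $\frac14$. So with probability at least $\frac12$, the contracted graph has a matching of size $\mu/2$. We then find one of size $\mu/128-32\mu/s\ge\mu/200$, and it lifts to the original graph.

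We run $L^2$ trials in parallel for the uncontracted graph and for every power of two $k\le n'$, and keep the largest matching. □

In Appendix B we reduce Problem 1 to a constant number of batches of calls to Lemma 4. The graphs in a batch have $O((n+m)L^2)$ nodes and edges in total. We apply the lemma with $n^3$ in place of $n$ and $\delta/4$ in place of $\delta$. This completes SplitMR and gives our main result.

**Theorem 1** *Fix constants $\epsilon,\delta\in(0,1)$, and allow machines unbounded local running time. With high probability, SplitMR computes a feasible $b$-matching of weight at least $(1-\epsilon)\mathrm{OPT}$ in*

$$O\bigl((\log n)^{2/5}(\log\log n)^2\bigr)$$

*rounds. It uses $O(n^\delta)$ words per machine and $O((n+m)n^\delta)$ words in total. The hidden constants depend only on $\epsilon$ and $\delta$.*

## 5. CONCLUSIONS

With unbounded local time and slightly superlinear total memory, near-optimal weighted $b$-matching needs polynomially fewer than $\sqrt{\log n}$ rounds, for every constant memory exponent. This is a statement about round complexity. Unlike the algorithms of [1], SplitMR is not meant for practical use. We leave open whether the bound can be reached with polynomial local time or near-linear total memory, and whether the exponent $2/5$ can be lowered for all $\delta$.

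# APPENDIX

## A. ANALYSIS OF THE SPLITTING PROCEDURE

We prove Lemma 2. Let $V$ be the set of tokens and $N=|V|$. Put $\sigma=2^{-5s}$, and let $1/\lambda$ be the least power of two that is at least $n^{5/t}$.

A *kernel* is a symmetric nonnegative matrix $J$ on $V$ with row sums at most 1. We write $J(X,Y)=\mathbf 1_X^TJ\mathbf 1_Y$. The *mass* of a set of edges is the sum of their entries, taken in both directions. The notation $\|\cdot\|$ denotes the Euclidean or the operator norm. We use the fact that a nonnegative matrix with row sums at most $x$ and column sums at most $y$ has norm at most $\sqrt{xy}$.

### A.1 Sampling the piece

A token is *heavy* if its degree exceeds $m_P/(\sigma N)$. There are at most $2\sigma N$ heavy tokens. Put $D=\lambda^{-9}$ and draw $DN$ edges independently and uniformly. They form $E_P$.

Ignore the draws that touch a heavy token. W.h.p. every token meets at most $D'=2D/\sigma$ of the others. Their multiplicity matrix divided by $D'$ is a kernel $K$. A set of draws of mass $xN$ is a fraction $x/\sigma$ of all draws. W.h.p. we also have:

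**(G)** For every split, the fraction of the edges of $P$ assigned to label 0 exceeds the corresponding fraction of draws by at most $2^{-a}$.

Indeed, by (2) a list has at most $2^{\kappa r/4}\le n^{40/t}$ labels. So there are $\exp(O(Nn^{40/t}L))$ choices of $U$ and the lists. Each violates (G) with probability at most $\exp(-2^{-2a}DN)$, and $D\ge n^{45/t}$.

### A.2 Features

**Lemma 5** *Within the bounds of Lemma 2 we can compute sets called outer clusters, and for each token a feature vector $\phi(v)$ of $R^{O(1)}$ rationals of $O(L)$ bits. W.h.p. there are $R^{O(1)}$ outer clusters, each has size at most $N/R$, and their total size is at most $N/\lambda^2$.*

*Let $K'$ be $K$ without the edges that lie inside an outer cluster. Call a set $\{v:\langle\alpha,\phi(v)\rangle\ge1\}$ a halfspace. With probability at least $\frac12$:*

**(F)** *For all $Z\subseteq V$, $\tau\in[2^{-10d},1]$ and $z\ge\max\{|Z|,N/R\}$, there is a halfspace $Z^\tau$ such that all but $\tau z$ tokens $v$ satisfy*

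$$K'(v,Z)\ge3\tau\Rightarrow v\in Z^\tau,\qquad K'(v,Z)\le\tau\Rightarrow v\notin Z^\tau .$$

PROOF. *The procedure.* Let $Q=\sum_{i=0}^tK^i$, $\zeta=R^{-300}$ and $k=\lceil300r/\log(1/\lambda)\rceil$. Let $\theta$ be a power of two in $[R^3/N,1)$. A *$\theta$-candidate* is obtained by putting each token in a set $I$ independently with probability $\theta/R^2$, and taking

$$S_0=\{v:(Q\mathbf 1_I)(v)\ge\theta/2\}.$$

W.h.p. $|I|\le2\theta N/R^2$, and then $|S_0|\le2(t+1)|I|/\theta\le N/R$.

We run stages $j=0,\dots,k-1$, deleting edges from $K$ as we go. Let $K_{j+1}$ be the kernel at the end of stage $j$. For any candidate define

$$S_{j+1}=\{v\in S_j:K_{j+1}(v,S_j)>\lambda\}.$$

In stage $j$, for each $\theta$, we examine $\zeta^{-2}$ fresh $\theta$-candidates one at a time. The *surplus* of a candidate is the current mass inside $S_j$ minus $\lambda^2|S_j|$. We estimate it to within $\zeta N$. If the estimate is at least $2\zeta N$, then $S_j$ becomes an outer cluster and its edges are deleted.

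Each selection deletes mass at least $\lambda^2|S_j|+\zeta N$. So there are at most $1/\zeta$ clusters, and their total size is at most $N/\lambda^2$.

*Implementation.* We have $\log D'=O(L/t)$. By Lemma 1, $\lfloor r/\log D'\rfloor$ multiplications of $R^{O(1)}$ vectors by $K$ take $O(\log L)$ rounds. Hence $t$ multiplications need $O(L/r)=O(1)$ such batches. This computes all the sets $S_0$.

Given the list of selections, membership in $S_j$ is determined by the neighborhood of radius $k$, which has size $R^{O(1)}$. One machine runs all the stages. For each estimate it uses a fresh sample of $R^{O(1)}$ tokens and draws, with their neighborhoods. It then broadcasts its selections.

*The sets $S_k$ are small.* Call a candidate *rich* if its surplus is at least $3\zeta N$. Rich candidates are selected when examined, so a batch contains at most $1/\zeta+1$ of them in expectation. Surpluses only decrease during a stage. Therefore an independent $\theta$-candidate is rich at the end of the stage with probability at most $2\zeta$. If it is not rich, then $\lambda|S_{j+1}|\le\lambda^2|S_j|+3\zeta N$. Thus

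$$\mathbb E|S_{j+1}|\le\lambda\,\mathbb E|S_j|+5\zeta N/\lambda ,$$

which gives $\mathbb E|S_k|\le R^{-299}N$. By Markov's inequality, with probability at least $0.9$ the run is such that $\mathbb E[\,|S_k|\mid\text{run}\,]\le R^{-298}N$ for every $\theta$. Fix such a run.

*Walks in $K'$ spread.* Define

$$\Delta_i(\theta)=\frac1N\sum_{x,v}\bigl(K'^i(v,x)-\theta\bigr)_+\le1 .$$

We claim that for $i<t$ and every power of two $\theta\ge R^3/N$,

$$\Delta_{i+1}(\theta)\le\Delta_i\bigl(\theta/(2\lambda)\bigr)+\lambda\Delta_i(\theta/2)+R^{-146}. \tag{4}$$

The left side is zero for $\theta\ge1$. Otherwise take an independent $\theta$-candidate. Orient each edge of $K'$ that lies inside $S_0$ but not inside $S_k$ away from an end that leaves the sets $S_j$ first. The outgoing weight of every token is at most $\lambda$.

Fix $x\in I$. Put $f=K'^ie_x$ and $B_x=\{v:Q(v,x)\ge\theta/2\}\subseteq S_0$. Write $f=f_{lo}+f_{mid}+f_{hi}$, where $f_{lo}=\min(f,\theta/2)$ and $f_{hi}=(f-\theta/(2\lambda))_+$. The set $X=\{v:(K'f)(v)>\theta\}$ and the support of $f_{mid}$ both lie in $B_x$. Since $K'f_{lo}\le\theta/2$,

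$$\|(K'f-\theta)_+\|_1\le\|f_{hi}\|_1+\mathbf 1_X^TK'f_{mid}-\theta|X|/2 .$$

In the middle term, separate the pairs oriented away from the support of $f_{mid}$, those oriented away from $X$, and those inside $S_k$. As $f_{mid}\le\theta/(2\lambda)$,

$$\mathbf 1_X^TK'f_{mid}\le\lambda\|f_{mid}\|_1+\frac{\theta|X|}2+\frac\theta{2\lambda}|B_x\cap S_k| .$$

Also $\|f_{mid}\|_1\le\|(f-\theta/2)_+\|_1$.

For fixed $v$, the number of $x\in I$ with $v\in B_x$ is binomial with mean at most $2(t+1)/R^2\le1$. Its second moment is at most 2. By Cauchy–Schwarz,

$$\mathbb E\sum_{x\in I}|B_x\cap S_k|\le\sqrt{2N\,\mathbb E|S_k|}\le\sqrt2\,R^{-149}N .$$

Sum the preceding inequalities over $x\in I$, take expectations, and divide by $\theta N/R^2$. This proves (4).

Let $\theta_0$ be $2^t$ times the least power of two that is at least $R^3/N$. Then $\theta_0\le R^4/N$. Unroll (4) $t$ times from $\theta_0$. A term that uses the second summand fewer than $t/2$ times has threshold at least $\theta_02^{-t}\lambda^{-t/2}\ge1$, so it vanishes. Hence

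$$\Delta_t(\theta_0)\le2^t(\lambda^{t/2}+R^{-146})\le R^{-100}.$$

*The features.* Write $K'^t=B+B'$, where $B$ is the entrywise minimum of $K'^t$ and $\theta_0$. The entries of $B'$ sum to at most $R^{-100}N$. So all but $R^{-50}N$ of its rows, the *good* ones, have sum at most $R^{-50}$. Restricted to these rows, $B'$ has norm at most $R^{-25}$.

Choose $h=R^{110}$ columns $b_1,\dots,b_h$ of $B$ independently and uniformly, and set $\phi(v)=(b_1(v),\dots,b_h(v))$. They are computed by $t$ multiplications by $K'$, as above. Since $\|b_i\|^2\le\theta_0$,

$$\mathbb E\Bigl\|BB^T-\frac Nh\sum_ib_ib_i^T\Bigr\|_F^2\le\frac{N^2\theta_0^2}h\le R^{-102}.$$

So with probability at least $0.9$, the projection $\Pi$ onto their span satisfies $\|B-\Pi B\|\le R^{-25}$.

Put $\eta=2^{-20d}=R^{-20/t}$, and split the spectrum of $K'$ at absolute value $\eta$. For every $f$ this gives $K'f=K'^tf'+f''$, with $\|f'\|\le R^{20}\|f\|$ and $\|f''\|\le\eta\|f\|$. On the good rows, $K'f$ is therefore within distance $(\eta+2R^{-5})\|f\|\le2\eta\|f\|$ of $\Pi Bf'$.

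Take $f=\mathbf 1_Z$ and $Z^\tau=\{v:(\Pi Bf')(v)\ge2\tau\}$. The number of exceptions to (F) is at most $4\eta^2|Z|/\tau^2+R^{-50}N\le\tau z$. □

We run this subsection and the following ones in $L^2$ independent copies, with the same $K$. The final family is the union of their families. The validity of a split will not depend on (F). For part (ii) of Lemma 2 we may thus assume that (F) holds.

Every halfspace has a description of $R^{O(1)}$ bits, by the standard bound on the size of solutions of linear inequalities.

### A.3 Ambiguous sets have cheap covers

The *scales* are $g\in\{4a,8a,\dots,r\}$. A set $Z$ is *$g$-dense* in a kernel $J$ if $|Z|\le2^{-g}N$ and $J(Z,Z)>2^{-g/t}|Z|$.

**Lemma 6** *There is an integer $q=O(t\log r)$, with an absolute constant, such that every kernel $J$ with no dense set at any scale has $\operatorname{tr}J^{2q}\le2^{8a}$.*

PROOF. Let $f\ge0$ have $\|f\|_1\le1$ and $\|f\|^2=2^y/N$, with $y\ge8a$. Let $g$ be the largest scale that is at most $y/2$. Put $\beta=2^{-g/t}$ and $\theta=\beta\|f\|^2$.

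The set $Z$ where $f$ or $Jf$ exceeds $\theta$ has size at most $2/\theta\le2^{-g}N$. So every nonempty subset of $Z$ has a token with weight at most $\beta$ into that subset. Removing such tokens one by one orients the edges inside $Z$ with outgoing weight at most $\beta$. Hence $J$ restricted to $Z$ has norm at most $2\sqrt\beta$.

Outside $Z$, both $f$ and $Jf$ have norm at most $\sqrt\theta$. It follows that $\|Jf\|\le4\sqrt\beta\,\|f\|$. Thus applying $J$ lowers $y$ by at least

$$g/t-4\ge\min\{y/4,r\}/(2t).$$

Start from $f=e_x$, where $y\le2L$. After $O(tL/r+t\log r)=O(t\log r)$ steps we have $y\le8a$, and $y$ never increases. Summing $\|J^qe_x\|^2$ over $x$ gives the claim. □

Put $\xi=2^{-8a}\sigma^{8q}=2^{-O(a\log r)}$. A set $A$ is *thin* if $K'(A,A)\le2^{-3d}N$.

**Definition 2 (Ambiguous sets)** *A set $W$ is ambiguous if there is a random thin set $A$ such that $\Pr[v\in A]\ge\sigma$ for all $v\in W$, and the covariance matrix $C$ of $\mathbf 1_A$ has $\|C\|\le\xi N$.*

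Write $m_i=2^{-is}$, so that $m_t=2^{-a}$.

**Lemma 7** *If $W$ is ambiguous, the edges of $K'$ inside $W$ can be partitioned into:*

- *two classes of mass at most $2^{-a}N$ each;*
- *a class whose edges touch a set $Y$ with $|Y|\le t\sigma N$;*
- *for each scale $g$, a class whose edges lie inside at most $2^{2g/t}N/z_g$ sets, each of size at most $z_g=2^{1-g}N$.*

PROOF. Since $A$ is thin, the edges $uv$ with $\Pr[u,v\in A]>\sigma^2/2$ have mass at most $2\sigma^{-2}2^{-3d}N\le2^{-a}N$. They form the first class. All other edges inside $W$ have $C(u,v)\le-\sigma^2/2$.

Let $J$ be a kernel on these other edges with no dense set. We have $\operatorname{tr}C\le N$. By Lemma 6 and Hölder's inequality for Schatten norms,

$$\frac{\sigma^2}2J(V,V)\le|\operatorname{tr}JC|\le(\operatorname{tr}J^{2q})^{\frac1{2q}}\,\|C\|^{\frac1{2q}}\,(\operatorname{tr}C)^{1-\frac1{2q}}\le\sigma^4N. \tag{5}$$

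For $i=0,\dots,t-1$, suppose the unclassified edges have mass at most $m_iN$. Add to $Y$ the at most $\sigma N$ tokens of weighted degree above $m_i/\sigma$, and classify their edges. The remaining edges, multiplied by $\sigma/m_i$, form a kernel. While this kernel has a $g$-dense set, move the edges inside that set to class $g$.

The sets used at scale $g$ have total size at most $2^{g/t}N$. By (5), the edges left have original mass at most $2\sigma m_iN\le m_{i+1}N$. Those left at the very end form the second class.

Finally, merge the sets of scale $g$ greedily into groups whose sizes sum to between $z_g/2$ and $z_g$, with at most one smaller group. There are at most $t2^{g/t+g}+1\le2^{2g/t}N/z_g$ groups. □

### A.4 Finding the cover locally

The sets of Lemma 7 need not have short descriptions. We now replace them with sets that tokens can recognize locally, given short advice.

A *container* is the complement of a union of two halfspaces. A set is *plain* if it consists of the tokens that lie in at least $2\sigma R$ of $R$ given containers. There are $2^{R^{O(1)}}$ plain sets.

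Fix a plain ambiguous set $W$ and its classes from Lemma 7. The process below deletes tokens from $W$ and selects *inner clusters*. An edge of $K'$ is *residual* if both its ends are undeleted tokens of $W$ and it lies in no inner cluster. A *test at threshold $\tau$* distinguishes a weighted residual degree of at least $2\tau$ from one of at most $\tau$. In between, it may give either answer.

The process has slots $i=0,\dots,t-1$. We maintain that before slot $i$ every class has residual mass at most $m_iN$. The total residual mass is then at most $rm_iN$.

**Deletion.** In every slot, we test the residual degree of each token at threshold $2^{3s}m_i$, and delete the tokens found high. This deletes at most $r2^{-3s}N$ tokens. The class of $Y$ is left with mass at most $4t\sigma2^{3s}m_iN\le m_{i+1}N$.

**Sweeps.** Let $g$ be a scale and $c=g/t$. If $i$ is a multiple of $c/s$, put $\tau=2^{-4c}m_i\ge2^{-10d}$. For each set $Z$ of class $g$, start with the halfspace $S=Z^\tau$ given by (F) with $z=z_g$. Then repeat the following $\lceil a/c\rceil+5$ times.

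1. While one of the sets $S$ contains residual mass above $2^{-c}\tau|S|$, select it as an inner cluster of scale $g$.
2. For each $S$, test at threshold $\tau$ the residual degree of its tokens into $S$. Remove from $S$ the tokens found low.

At the end, select all the remaining sets $S$.

Initially

$$|S|\le2z_g/\tau\le2^{2+a+4c-g}N\le2^{-g/2}N ,$$

which bounds the size of every inner cluster of scale $g$. Each repetition shrinks $S$ by a factor of at least $2^c$. So finally $|S|\le z_g$, and the final sets have total size at most $2^{2c}N$. The sets selected in item 1 have total size at most $rm_iN/(2^{-c}\tau)=r2^{5c}N$. Over all slots, the clusters of scale $g$ have total size at most $2^{6c}N$.

Consider the edges inside $Z$ that are still residual after the sweep. By (F), those with an end outside $Z^\tau$ have mass at most $2(3\tau z_g+\tau z_g)$. Each of the others was inside $S$ when one of its ends was found low, so they have mass at most $4\tau z_g$. Class $g$ is thus left with mass at most

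$$12\tau2^{2c}N\le2^{-c}m_iN=m_{i+c/s}N .$$

This preserves the invariant until its next sweep.

**The split.** Obtain $U$ from $W$ by removing:

- the deleted tokens and the heavy tokens;
- the tokens in more than $2^{9g/t}$ inner clusters of some scale $g$;
- the tokens in more than $\lambda^{-3}$ outer clusters.

The bounds on total sizes give

$$|W\setminus U|\le\bigl(tr2^{-3s}+2\sigma+r2^{-12s}+\lambda\bigr)N\le2^{-2s}N/8 .$$

A token of $U$ lists label 0 and one positive label for each cluster that contains it. Label 0 has order $a/2$, inner clusters of scale $g$ have order $g/4$, and outer clusters have order $r/4$. Condition (2) holds, since the sum is at most

$$2^{-40s}+\sum_g2^{-11g/t}+8n^{-5/t}\le2^{-s}.$$

A cluster $S$ receives at most $|S|m_P/(\sigma N)\le2^{-o(\ell)}m_P$ edges, because $U$ has no heavy token. The draws assigned to label 0 are residual, so they form a fraction at most $r2^{-a}/\sigma$ of all draws. By (G), label 0 receives at most $2^{-a/2}m_P$ edges.

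**Views.** A token performs a test by sampling $2^{O(a+c)}$ entries of its adjacency list, padded with blanks to length $D'$. For a deletion step take $c=0$. Every step has fresh samples, and the earlier choices do not depend on them. So w.h.p. all tests are correct.

The schedule of steps does not depend on $W$. The logarithms of the sample sizes sum to

$$O(ta)+\sum_gO\Bigl(\bigl(\tfrac ac+1\bigr)^2(a+c)\Bigr)=O\Bigl(\frac{a^3}{s^2}+d\Bigr)=O(r),$$

by (1) and because $c$ ranges over powers of two in $[4s,d]$. By Lemma 1 each token can collect its whole tree of samples. With each token in the tree it collects the features, the outer clusters, and whether that token is heavy.

The outcome for a token is determined by this tree and $R^{O(1)}$ bits of advice. The advice consists of $W$, the initial halfspaces and the list of selections.

The *view* of a token consists of its trees for $R^{O(1)}$ independent sets of samples. With enough sets, a union bound shows that w.h.p., for every plain ambiguous $W$, one of them makes all tests correct.

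A *program* consists of a table of orders and a circuit that maps a view to a list or to "outside $U$". We bound its size by a suitable $R^{O(1)}$. A token whose list is illegal under Definition 1 is placed outside $U$, so every program defines a split. We have proved the following.

**Lemma 8** *Assume (F). W.h.p., for every plain ambiguous set $W$, some program has $|W\setminus U|\le2^{-2s}N/8$ and assigns at most $2^{-o(\ell)}m_P$ edges to each label $\ell$.*

### A.5 The family of splits

The *summary* is a fresh sample of $R^{O(1)}$ tokens, edges of $P$ and draws, with the views of all tokens involved. There are $2^{R^{O(1)}}$ programs and containers. By Hoeffding's inequality, w.h.p. the summary estimates the following quantities to within $1/R$, for all programs and all containers $A$: the fraction of edges assigned to each label, $|A\setminus U|/N$, and $K'(A,A)/N$.

A program is *accepted* if its estimated fractions are at most $2\cdot2^{-o(\ell)}$. Accepted programs define valid splits. An accepted program *serves* $A$ if the estimate of $|A\setminus U|$ is at most $2^{-2s}N/2$.

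Let $\mathcal A_0$ be the set of descriptions of containers whose estimated $K'(A,A)$ is at most $2^{-3d-1}N$. All these containers are thin.

**Construction.** Put $h=\lceil4/\xi^2\rceil=2^{O(a\log r)}$. A tuple of at most $h$ possible feature vectors divides $\mathcal A_j$ into *cells*, according to which of the vectors a container includes. Give each cell the lexicographically first accepted program that serves the most members of the cell.

Choose the first tuple for which at least half of $\mathcal A_j$ is served by the program of its cell. Add the programs of its cells to the family, and let $\mathcal A_{j+1}$ consist of the members not so served. Stop if $\mathcal A_j$ is empty or no such tuple exists.

There are at most $1+\log|\mathcal A_0|=R^{O(1)}$ stages. A split is indexed by a stage and a cell, which takes $2^{O(a\log r)}$ bits. The family is never stored. The program with a given index is found by nested exhaustive searches, of depth $R^{O(1)}$, over strings of length $R^{O(1)}$. This takes space $R^{O(1)}$ and proves Lemma 2(i).

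**A suitable tuple always exists.** Let $A$ be uniform in $\mathcal A_j$, and let $u_1,\dots,u_h$ be independent uniform tokens. Let $p_i$ and $C_i$ be the mean and covariance of $\mathbf 1_A$, given $u_1,\dots,u_i$ and their memberships in $A$.

Revealing the membership of a token $u$ raises the expected squared norm of the mean by

$$\sum_vC_i(u,v)^2/C_i(u,u)\ge\sum_vC_i(u,v)^2 .$$

If $C_i(u,u)=0$, both the increase and the right side are zero. Hence

$$\sum_{i<h}\mathbb E\|C_i\|_F^2/N\le\mathbb E\|p_h\|^2\le N .$$

So some tuple of at most $h$ tokens has $\mathbb E\|C_i\|_F^2\le\xi^2N^2/4$. For its feature vectors, the cells with $\|C_i\|\le\xi N$ contain at least $\frac34$ of $\mathcal A_j$.

Fix such a cell, with mean $p$. By Hoeffding's inequality there are $R$ members, with repetitions allowed, whose average is within $\sigma$ of $p$ at every token. Let $W$ be the plain set that they define. Then $p\ge\sigma$ on $W$, so $W$ is ambiguous.

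Outside $W$ we have $p\le3\sigma$. Therefore at least $\frac34$ of the cell has $|A\setminus W|\le12\sigma N$. The program of Lemma 8 is accepted and serves all these members. Since $(\frac34)^2>\frac12$, the tuple is suitable. Thus every member of $\mathcal A_0$ is served by a program in the family.

**Independent sets almost lie in containers.** Let $A$ span no edge of $E_P$, so that $K'(A,A)=0$. We apply (F) twice with $z=N$. Put

$$\tau=2^{-10d},\qquad X=V\setminus A^\tau,\qquad \hat A=X\setminus X^{\sqrt\tau}.$$

The set $\hat A$ is a container. By (F), $|A\setminus X|\le\tau N$ and $K'(X,A)\le4\tau N$. So at most $4\sqrt\tau N$ tokens of $A$ have $K'(v,X)>\sqrt\tau$. By (F) again,

$$|A\setminus\hat A|\le6\sqrt\tau N,\qquad K'(\hat A,\hat A)\le K'(V\setminus X^{\sqrt\tau},X)\le4\sqrt\tau N .$$

Both bounds are below $2^{-4d}N$, so $\hat A$ is in $\mathcal A_0$. A program that serves it has

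$$|A\setminus U|\le\bigl(2^{-4d}+2^{-2s}/2+1/R\bigr)N\le2^{-2s}N .$$

This proves Lemma 2(ii). □

## B. WEIGHTS AND CAPACITIES

We reduce Problem 1 to Lemma 4 in four steps. Each loses a factor $1-O(\epsilon)$, and we assume that $1/\epsilon\ge2$ is an integer. Besides the calls to Lemma 4, the steps use only a constant number of sorting and aggregation operations.

**Bipartite matching with bounded weights.** Suppose the weights are integers in $[1/\epsilon,W]$, for a constant $W$, and let $\mu$ be the matching number. Nodes $i$ on one side have levels $y_i$, initially $W$. Nodes $j$ on the other side have prices $p_j$, initially 0. The matching $M$ starts empty. Put $k=2W^2/\epsilon$ and $\beta=\epsilon/(kW)$, and repeat the following $k$ times.

1. Let $F$ be the set of unmatched nodes $i$ with $y_i>0$. An edge $ij$ is *eligible* if $i\in F$ and $y_i+p_j\le w(ij)$.
2. Find a matching $M'$ of eligible edges such that the eligible edges disjoint from it have matching number at most $\beta\mu$.
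3. For $ij\in M'$, match $j$ to $i$, releasing its previous partner, and raise $p_j$ by 1. Lower $y_i$ by 1 for all other $i\in F$.

For item 2, apply Lemma 4 to the eligible edges with uncovered ends, $\lceil200/\beta\rceil$ times. Each call adds more than $\beta\mu/200$ edges until the condition holds.

Fix an optimal matching $M^*$. An edge of $M^*$ can first violate $y_i+p_j\ge w(ij)$ only when it is eligible and disjoint from $M'$. So at most $k\beta\mu=\epsilon\mu/W$ of its edges ever do.

Prices are at most $W$, and only matched nodes have positive prices. In each repetition, every node of $F\cap V(M^*)$ lowers its level or raises a price. This happens at most $2W\mu$ times in total. Hence some repetition starts with $|F\cap V(M^*)|\le\epsilon\mu/W$.

Edges of $M$ satisfy $y_i+p_j\le w(ij)+1$. At the start of that repetition,

$$w(M^*)\le\sum_{ij\in M^*}(y_i+p_j)+\epsilon\mu\le w(M)+|M|+2\epsilon\mu\le w(M)+3\epsilon\,w(M^*),$$

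since $w(M^*)\ge\mu/\epsilon$. We return the best matching seen.

**Bipartite matching with arbitrary weights.** Put an edge in bucket $i$ if its weight is in $[\epsilon^{-i},\epsilon^{-i-1})$. For each residue modulo $1/\epsilon$, in parallel, delete the buckets with that residue. Some residue loses at most an $\epsilon$ fraction of the optimum.

The remaining runs of consecutive buckets form groups with bounded weight ratio. Scale and round the weights of each group to integers in $[1/\epsilon,W]$, and solve all groups in parallel. Then discard every chosen edge that touches a chosen edge of a heavier group. Weights that are $j$ groups apart differ by a factor of at least $\epsilon^{-j}$. So an edge causes the loss of at most $2\epsilon/(1-\epsilon)$ times its own weight.

**General graphs with bounded capacities.** Suppose all capacities are at most a constant, and let $M$ be the current $b$-matching, initially empty. Give each node $v$ a set of $b(v)$ *seats*. Place the edges of $M$ on disjoint seats, and place every other edge on one uniformly random pair of seats of its ends.

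Color the two seats of each edge of $M$ with opposite colors, at random, and color the other seats independently. The bichromatic edges form a bipartite graph $G'$. It contains $M$, and its matchings are $b$-matchings of $G$.

Suppose $w(M)\le(1-2\epsilon)\mathrm{OPT}$. For the analysis, place an optimal solution $M^*$ on disjoint seats, agreeing with $M$ on their common edges. The symmetric difference consists of paths and even cycles. In each component with at least $1/\epsilon$ edges of $M^*$, cut these edges into consecutive blocks of $1/\epsilon$ to $2/\epsilon$ edges, and remove the lightest edge of each block.

The resulting components have $O(1/\epsilon)$ edges each. They are disjoint augmentations of $M$ with total gain at least $\epsilon\,\mathrm{OPT}$. Each of them appears in $G'$ with probability bounded below by a constant.

Applying those that appear and have positive gain shows that the expected optimum of $G'$ is at least $w(M)+c\,\mathrm{OPT}$, for a constant $c>0$. This optimum never exceeds OPT. So with probability at least $c/2$, it is at least $w(M)+\frac c2\mathrm{OPT}$.

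We solve $L^2$ independent graphs $G'$ with relative error $c/4$ and keep the best solution, including $M$ itself. W.h.p. this gains at least $\frac c4\mathrm{OPT}$. After $\lceil4/c\rceil$ iterations, $w(M)\ge(1-2\epsilon)\mathrm{OPT}$.

**Arbitrary capacities.** Cap each capacity at the degree of its node, and put $B=4/\epsilon^3$. Replace each node with $b(v)\ge2B$ by $q=\lfloor b(v)/B\rfloor$ copies of capacity $b'=\lfloor b(v)/q\rfloor\in[B,2B]$. Attach each of its edges to a uniformly random copy. Solutions of the new instance are feasible for the original one.

Keep each edge of $M^*$ independently with probability $1-\epsilon$. Given a kept edge and its copy, the number of other kept edges at that copy has variance at most $b'$ and mean at most

$$(1-\epsilon)(b'+1)\le(1-\epsilon/2)b' .$$

By Chebyshev's inequality, the copy is overloaded with probability at most $4/(\epsilon^2b')\le\epsilon$. Dropping the edges at overloaded copies leaves expected weight at least $(1-3\epsilon)\mathrm{OPT}$.

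So with probability at least $\frac12$, the new optimum is at least $(1-6\epsilon)\mathrm{OPT}$. We solve $L^2$ such instances in parallel and keep the best result. These outer repetitions multiply the batch size stated in Section 4.4 by a further factor $L^2$, which the slack between $n^{3\delta/4}$ and $n^\delta$ absorbs. Rescaling $\epsilon$ completes the proof of Theorem 1. □
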